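\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper]{geometry}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\Esp}{\mathbf{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\I}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\fl}[1]{\lfloor #1\rfloor}

\title{\bf Rounding amplifies adversarial outliers,\\ with applications to the Hurst exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sample quantiles protect estimators of the Hurst exponent $H$ against outliers, and sample expectiles were proposed as a protection against rounding. We determine how well one can resist both. A fractional Brownian motion with unknown scale is sampled at $n$ integer times. Up to $m=\eps n\geq1$ increments are altered, in a way that may depend on the path, and the result is then rounded to a fixed grid. For every $H\in(0,1)$ we prove a minimax lower bound of order
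$$
n^{-1/2}\,m^{1/(4H+2)}+\eps^{(1+H)/2}\log^{H/2}(e/\eps).
$$
For known $m$ and parameters in a compact rectangle, we construct an estimator that attains this bound up to a constant, provided that $H<3/4$ on the rectangle or $m\geq\log^3n$. Without rounding, the same outliers allow the rate $n^{-1/2}+\eps$. The loss comes from a dimension-free coupling: two isotropic Gaussian vectors with equal variances and close means can be coupled so that, almost surely, they have the same integer parts or the same nearest integers.
\end{abstract}

\section{Introduction}

The fractional Brownian motion (fBm) with Hurst exponent $H\in(0,1)$ and scale $\sigma>0$ is the centered Gaussian process $X$ with $X(0)=0$ and $\Esp(X(t)-X(s))^2=\sigma^2|t-s|^{2H}$ \citep{MVN}. From $X(1),\ldots,X(n)$, the exponent can be estimated at the rate $n^{-1/2}$, for instance by discrete variations \citep{IL,KW,C01}.

Several imperfections of the data have been studied. Against outliers, \citet{C08} uses sample quantiles of the discrete variations; see also \citet{AC}, and \citet{KLM} and \citet{LV} for robust wavelet methods. For independent additive noise, the optimal rates were found by \citet{GH} and \citet{Sz}. Rounding was analyzed by \citet{DJ} and \citet{R} for diffusions, and by \citet{LL} for stationary long-memory series. \citet{CK} point out that quantiles are sensitive to rounding, and replace them by expectiles. Their simulations treat outliers in the increments and rounding of the path separately. Expectiles are clearly biased in the first case, and medians in the second. This raises the question of whether some better statistic resists both perturbations. We know of no earlier lower bound for their combination.

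In this paper, we consider the observations
\begin{equation}\label{model}
Y(i)=\fl{X(i)+L(i)},\qquad L(i)=J_1+\cdots+J_i,\qquad i=1,\ldots,n,
\end{equation}
where at most $m=\eps n$ of the outliers $J_i$ are nonzero. Their positions and sizes may depend on $X$, as in the strong contamination model of robust statistics \citep{DK}. If the integer part is removed from \eqref{model} and $\eps$ is small, medians estimate $H$ at the rate $n^{-1/2}+\eps$, which is familiar from independent data \citep{CGR}. In particular, $\sqrt n$ outliers do not change the rate. With the integer part, we show that no estimator can improve on
\begin{equation}\label{rate}
r(H)=\max\Big\{n^{-1/2}\,m^{1/(4H+2)},\ \eps^{(1+H)/2}\log^{H/2}(e/\eps)\Big\}
\end{equation}
(Theorem~\ref{thm-lower}). Thus any unbounded number of outliers destroys the rate $n^{-1/2}$, however fine the fixed grid is. Moreover, no estimator has a worst-case asymptotic error $O(\eps)$, which would be the analogue in this model of a finite gross-error sensitivity.

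The bound \eqref{rate} is attained, logarithm included, by a modified expectile estimator (Theorem~\ref{thm-upper}). For this we assume that $m$ is known, that $(H,\sigma)$ lies in a known compact rectangle, and that either $H<3/4$ on the rectangle or $m\geq\log^3n$. In the remaining case our bounds differ by a power of $\log n$. The dependence of the outliers on the path matters: for $H<3/4$, outliers independent of $X$, like those simulated by \citet{CK}, do not cause this loss (Proposition~\ref{prop-compare}).

The mechanism is as follows. An outlier of size $1/2$ turns truncation into rounding to the nearest integer, for all later observations. With $m$ outliers one can therefore choose between two roundings on each of $m$ blocks. We prove that these choices hide any perturbation of the path whose squared Euclidean norm is a small multiple of $m$. The proof uses the marginal theorem of \citet{St} and is in the spirit of the ``power of two choices'' of \citet{ABKU}. From \citet{GH} we borrow the idea of comparing two fBm's whose variances agree at a critical scale. The upper bound uses the near uniformity of fractional parts, as do \citet{DJ}, and first absolute powers, as does \citet{R}.

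Section~2 contains the coupling theorem and a maximal inequality in the opposite direction. Section~3 applies them to the Hurst exponent and compares \eqref{model} with other contamination models.

\section{Rounding and level shifts for Gaussian processes}

\subsection{Notation and standard facts}

We write $\Delta x(i)=x(i)-x(i-1)$, with $x(0)=0$ when $x\in\RR^n$. The set of $L\in\RR^n$ with at most $m$ nonzero increments is denoted by $\mathcal L_m$. Integer parts, fractional parts $\{\cdot\}$ and the addition of a scalar act on each coordinate of a vector. The Euclidean norm is $\|\cdot\|$, and the $L^p$ norm of a random variable is $\|\cdot\|_p$. An integral without limits stands for $(2\pi)^{-1}\int_{-\pi}^{\pi}d\lambda$, and $\widehat v(\lambda)=\sum_jv_je^{\mathrm ij\lambda}$.

A \emph{process with spectrum $g$} is a centered Gaussian process $V$ on $\ZZ$ such that $V(0)=0$ and $\Var\sum_iv_i\Delta V(i)=\int|\widehat v|^2g$ for every finitely supported $v$. The spectra of independent processes add. If the $\xi_i$ are independent standard normal variables, then $\xi_i-\xi_0$ has spectrum $|1-e^{\mathrm i\lambda}|^2$. The fBm with parameter $\theta=(H,\sigma)$ has spectrum \citep{B}
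\begin{equation}\label{spec}
g_\theta(\lambda)=\sigma^2\,\Gamma(2H+1)\sin(\pi H)\,|1-e^{\mathrm i\lambda}|^2\sum_{j\in\ZZ}|\lambda+2\pi j|^{-1-2H}
=\sigma^2|\lambda|^{1-2H}e^{q(H,\lambda)},
\end{equation}
where $q$ and $\partial_Hq$ are bounded for $|\lambda|\leq\pi$ and $H$ in a compact subset of $(0,1)$.

We fix a rectangle $\Theta=[H_-,H_+]\times[\sigma_-,\sigma_+]\subset(0,1)\times(0,\infty)$ with nonempty interior. Unless otherwise stated, the positive constants $c,C$ depend only on $\Theta$. By \eqref{spec}, an interval $K$ of at most $d$ integers satisfies
\begin{equation}\label{ramp}
\int|\widehat{\I_K}|^2/g_\theta\leq C\int\min(d,|\lambda|^{-1})^2|\lambda|^{2H-1}\leq Cd^{2-2H}.
\end{equation}
We use three further facts.

\medskip\noindent\textbf{[F1]} Let $V$ have spectrum $g$, and let $v_1,\ldots,v_s$ be finitely supported sequences with $\int|\sum_a\beta_a\widehat v_a|^2/g\leq\|\beta\|^2$ for all $\beta\in\RR^s$. Then $\Delta V$ has the law of $W+\sum_a\zeta_av_a$, where the $\zeta_a$ are standard normal and $W,\zeta_1,\ldots,\zeta_s$ are independent. Indeed, the Cauchy--Schwarz inequality gives $\sum_a\langle v,v_a\rangle^2=\sup_{\|\beta\|=1}\langle v,\sum_a\beta_av_a\rangle^2\leq\int|\widehat v|^2g$, so the covariance required of $W$ is nonnegative definite.

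\medskip\noindent\textbf{[F2]} If $\varphi$ is bounded and $1$-periodic with mean zero, and $\zeta$ is standard normal, then $|\Esp\varphi(t+s\zeta)|\leq Ce^{-2\pi^2s^2}\sup|\varphi|$. This follows from the Fourier series of the wrapped normal density.

\medskip\noindent\textbf{[F3]} Let $U,U'$ be centered, jointly Gaussian vectors with largest canonical correlation $\rho$. The correlation between square integrable functions $\varphi(U)$ and $\psi(U')$ is at most $\rho$ in absolute value, and at most $\rho^2$ if $\varphi$ is even. This follows from the Hermite expansion in canonical coordinates; compare \citet{A}.

\subsection{Main result}

Two nearby Gaussian laws remain distinct after truncation, and also after rounding to the nearest integer. They can nevertheless be coupled so that the two discrepancies never occur together.

\begin{theorem}\label{thm-coupling}
For every $\tau>0$ there is $\eta=\eta(\tau)>0$ with the following property. For all $d\geq1$ and $a,b\in\RR^d$ with $\|b\|\leq\eta$, there is a coupling of $Z\sim\mathcal N(a,\tau^2I_d)$ and $Z'\sim\mathcal N(a+b,\tau^2I_d)$ such that, almost surely,
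$$
\fl{Z}=\fl{Z'}\qquad\text{or}\qquad\fl{Z+\tfrac12}=\fl{Z'+\tfrac12}.
$$
\end{theorem}

\begin{proof}
In this proof constants depend only on $\tau$, and $\eta\leq1/32$. Let $Z^*\sim\mathcal N(a,\tau^2I_d)$, and condition on the event that the point of $(\frac12\ZZ)^d$ nearest to $Z^*$ is a given $y$. It suffices to couple the conditional laws of $Z^*$ and $Z^*+b$ for each $y$. Both are product measures carried by the box $\{z:\max_i|z_i-y_i|<1/2\}$. Put
$$
U_0(z)=(\I_{z_i\geq y_i})_{i:\,y_i\in\ZZ},\qquad U_1(z)=(\I_{z_i\geq y_i})_{i:\,y_i\notin\ZZ}.
$$
On the box, $\fl z$ is a function of $U_0(z)$, and $\fl{z+1/2}$ is a function of $U_1(z)$. The two index sets are disjoint, so the two laws of $(U_0,U_1)$ are products $P_0\otimes P_1$ and $Q_0\otimes Q_1$. It is enough to couple these products so that at least one component agrees. The vectors $Z,Z'$ are then drawn from their conditional laws given $(U_0,U_1)$.

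We first compare $P_j$ and $Q_j$. The conditional density of $Z_i^*-y_i$ on $[-1/4,1/4]$ is proportional to $\exp(tx-x^2/(2\tau^2))$ for some real $t$. By symmetry, suppose that $t\geq0$. The density is then within constant factors of $(1+t)e^{t(x-1/4)}$. Let $p(u)$ be the conditional probability that $Z_i^*+u\geq y_i$. For $|u|\leq1/32$,
$$
|p(b_i)-p(0)|\leq C|b_i|(1+t)e^{-7t/32},\qquad p(u)\geq c,\qquad 1-p(u)\geq ce^{-9t/32}.
$$
Both chi-square divergences between the Bernoulli laws with parameters $p(0)$ and $p(b_i)$ are therefore at most $Cb_i^2(1+t)^2e^{-5t/32}\leq Cb_i^2$. Taking products, the sums $\sum P_j^2/Q_j$ and $\sum Q_j^2/P_j$ are at most $\exp(C\eta^2)$. We choose $\eta$ so that this is at most $3/2$. By the Cauchy--Schwarz inequality, every set $A$ satisfies
\begin{equation}\label{sets}
P_j(A)^2\leq\tfrac32Q_j(A),\qquad Q_j(A)^2\leq\tfrac32P_j(A).
\end{equation}

We now use the finite case of the theorem of \citet{St}. Two probabilities $P,Q$ have a coupling carried by a given relation if and only if $P(S)\leq Q(S^+)$ for all $S$, where $S^+$ is the set of points related to some point of $S$. Here two pairs are related when they share a component. If $A_0,A_1$ are the projections of $S$, then $S\subset A_0\times A_1$, and $S^+$ is the complement of $A_0^c\times A_1^c$. With $p_j=P_j(A_j)$ and $q_j=Q_j(A_j)$, it remains to show that
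\begin{equation}\label{hall}
p_0p_1+(1-q_0)(1-q_1)\leq1.
\end{equation}
This is clear if both terms are at most $1/2$. If the second exceeds $1/2$, then $q_0,q_1<1/2$, so $q_0q_1\leq\frac14(q_0+q_1)$. By \eqref{sets}, $p_0p_1\leq\frac32\sqrt{q_0q_1}\leq\frac34(q_0+q_1)$. Adding these two inequalities gives \eqref{hall}. If the first term exceeds $1/2$, apply the same argument to the complements, with $P_j$ and $Q_j$ exchanged.
\end{proof}

Applying the theorem block by block, we can hide a large perturbation with few level shifts.

\begin{corollary}\label{cor-hide}
Let $m\geq1$, and let $A,A',b,w$ be random vectors in $\RR^n$ with $A'=A+b+w$. Let $K$ be the number of nonzero increments of $w$. One can construct standard Gaussian vectors $\xi,\xi'$, each independent of $(A,A')$, and random $L,L'\in\mathcal L_m$ such that
$$
P\big(\fl{A+\tau\xi+L}\neq\fl{A'+\tau\xi'+L'}\big)\leq\frac1m\,\Esp\Big(K+\frac{2\|b\|^2}{\eta^2}\Big).
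$$
\end{corollary}

\begin{proof}
Condition on $(A,b,w)$. Accumulate the $b_i^2$ from left to right. Whenever the sum exceeds $\eta^2$, mark the current index and restart from zero. The number $N$ of marked indices is at most $\|b\|^2/\eta^2$. The other indices form at most $N+1$ intervals, on each of which $b$ has norm at most $\eta$.

On each interval, independently, apply Theorem~\ref{thm-coupling} with $a=A+w$. Let $u=u'\in\{0,1/2\}$ be a shift for which the integer parts agree on that interval. At a marked index, take a new standard normal variable $\xi_i=\xi_i'$, and put $u_i=b_i$, $u_i'=0$. Then $\fl{A+\tau\xi+w+u}=\fl{A'+\tau\xi'+u'}$, and both $w+u$ and $u'$ have at most $K+2N+1$ nonzero increments. Take $(L,L')=(w+u,u')$ if $K+2N<m$, and $L=L'=0$ otherwise. Markov's inequality concludes the proof.
\end{proof}

\subsection{A maximal inequality}

We next show that $m$ level shifts move the sum of the rounding effects in a discrete variation by at most a multiple of $\sqrt{mn}$. For $x\in\RR^3$, let
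$$
F(x)=\big|\fl{x_1}-2\fl{x_2}+\fl{x_3}\big|,\qquad \overline F(x)=\int_0^1F(x+t)\,dt,\qquad G=F-\overline F.
$$
Both $F$ and $\overline F$ are within $2$ of $|x_1-2x_2+x_3|$, so $|G|\leq4$. The function $t\mapsto G(x+t)$ is $1$-periodic with mean zero. For an integer $1\leq k\leq n/4$, put $\mathcal I_k=\{k+1,\ldots,n-k\}$ and $S_i=\{i-k,i,i+k\}$, and let $X_{S_i}\in\RR^3$ be the restriction of $X$ to $S_i$.

\begin{proposition}\label{prop-max}
Let $X$ be a fBm with $\theta\in\Theta$. For $1\leq m\leq n$ and $1\leq k\leq n/4$,
$$
\Big\|\sup_{L\in\mathcal L_m}\Big|\sum_{i\in\mathcal I_k}G\big(X_{S_i}+L(i)\big)\Big|\,\Big\|_2\leq C\sqrt{mn}.
$$
\end{proposition}

\begin{proof}
For an interval $I\subset\mathcal I_k$, let $W(I)=\sup_t|\sum_{i\in I}G(X_{S_i}+t)|$. We first prove that
\begin{equation}\label{fourth}
\|W(I)\|_4\leq C|I|^{1/2}.
\end{equation}
By \eqref{spec}, for a small constant $\tau$ we may write $X(i)=V(i)+\tau(\xi_i-\xi_0)$, where $V$ is independent of the standard white noise $\xi$ and has spectrum at least $g_\theta/2$. The term $\xi_0$ does not affect $W(I)$, so we replace $X$ by $Z=V+\tau\xi$. Let $G_\tau$ be the convolution of $G$ with $\mathcal N(0,\tau^2I_3)$, and split $G(Z_{S_i}+t)$ into $G_\tau(V_{S_i}+t)$ and a remainder.

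Given $V$, the remainders are centered. Divide $I$ into three classes according to $\fl{i/k}$ modulo $3$. Within a class the sets $S_i$ are disjoint, so the remainders are conditionally independent. By symmetrization \citep[Section~2.3]{VW}, a class contributes at most $2\|\sup_t|\sum_i\epsilon_iG(Z_{S_i}+t)|\,\|_4$, where the $\epsilon_i$ are independent random signs. For $0\leq t<1$,
$$
G(Z_{S_i}+t)=G(Z_{S_i})+\sum_{a=1}^3\beta_{ia}\I_{t\geq t_{ia}},\qquad|\beta_{ia}|\leq2,
$$
with $\beta_{ia},t_{ia}$ determined by $Z$. For each $a$, order the indices by $t_{ia}$. The supremum over $t$ is then bounded by a maximum of partial sums of independent, centered, bounded variables. By the inequalities of Doob and Khintchine, the remainders contribute at most $C|I|^{1/2}$.

For the smooth part, let $\dot G(x)=\partial_tG_\tau(x+t)|_{t=0}$. This function is bounded, and $t\mapsto\dot G(x+t)$ is $1$-periodic with mean zero. Since $t\mapsto G_\tau(x+t)$ also has mean zero,
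$$
\Esp\sup_t\Big|\sum_{i\in I}G_\tau(V_{S_i}+t)\Big|^4\leq\sum_{i_1,\ldots,i_4\in I}\Esp\int_0^1\prod_{a=1}^4\dot G(V_{S_{i_a}}+t)\,dt.
$$
For a given quadruple, let $d$ be the largest distance between one of the four sets $S_{i_a}$ and the union of the other three. Suppose that $d\geq1$ and that it is attained by $S_{i_1}$. The function $\chi(j)=(1-\dist(j,S_{i_1})/d)_+$ equals $1$ on $S_{i_1}$ and $0$ on the other sets. The sequence $\Delta\chi$ is a sum of at most six terms $\pm d^{-1}\I_K$, with $K$ an interval of length at most $d$. By \eqref{ramp} and [F1], $V$ has the law of $V'+cd^H\zeta(\chi-\chi(0))$, with $\zeta$ standard normal and independent of $V'$. The integration over $t$ absorbs the term containing $\chi(0)$. Then $\zeta$ occurs only in the first factor, and [F2] bounds the expectation by $C\exp(-cd^{2H})$. This bound is trivial for $d=0$.

Join two indices of the quadruple when their sets are within distance $d$. This graph has no isolated vertex, hence at most two components. For each $i$, at most $5(2d+1)$ indices $j$ satisfy $\dist(S_i,S_j)\leq d$. So at most $C|I|^2(d+1)^3$ quadruples have a given $d$. Summing over $d$ proves \eqref{fourth}.

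Now let $2^p\leq n/m<2^{p+1}$. A sequence $L\in\mathcal L_m$ divides $\mathcal I_k$ into at most $m+1$ intervals of constancy. Each is a disjoint union of dyadic intervals of length $2^p$ and of at most two dyadic intervals of each smaller length. By H\"older's inequality, the supremum in the statement is at most
$$
\sum_{|I|=2^p}W(I)+\sum_{0\leq j<p}(2m+2)^{3/4}\Big(\sum_{|I|=2^j}W(I)^4\Big)^{1/4},
$$
where $I$ ranges over the dyadic intervals contained in $\mathcal I_k$. By \eqref{fourth}, its $L^2$ norm is at most $Cn2^{-p/2}+Cm^{3/4}\sum_{j<p}(n2^j)^{1/4}\leq C\sqrt{mn}$.
\end{proof}

\section{Estimation of the Hurst exponent from rounded data with outliers}

\subsection{Estimation method and upper bound}

Consider model \eqref{model} with $1\leq m\leq n$. The risk of an estimator $\widehat H=\widehat H(Y)$ is
$$
\mathcal R(\widehat H,\theta)=\sup\Esp|\widehat H-H|,
$$
where the supremum is over all laws of $(X,L)$ such that $X$ is a fBm with parameter $\theta$ and $L\in\mathcal L_m$. Put
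$$
\eps=m/n,\qquad\ell=\log(e/\eps),\qquad k_*(H)=\min\big\{m^{1/(2H+1)},(\eps\ell)^{-1/2}\big\}.
$$
Since $\eps\ell\leq1$, we have $k_*\geq1$. The rate \eqref{rate} is nonincreasing in $H$ and can be written
$$
r(H)=\sqrt\eps\;k_*(H)^{-H}.
$$

The estimator is built in three steps.
\begin{enumerate}
\item Clip each increment of $Y$ to $[-T,T]$, where $T=1+2\sigma_+\sqrt\ell$. Let $\widetilde Y$ be the cumulative sum of the clipped increments.
\item For a dilation $k$, let
$$
M_k=\frac1{|\mathcal I_k|}\sum_{i\in\mathcal I_k}\big|\widetilde Y(i-k)-2\widetilde Y(i)+\widetilde Y(i+k)\big|,\qquad\mu_k(\theta)=\Esp_\theta\overline F(X_{S_i}).
$$
The last quantity does not depend on $i$, because $\overline F$ is a function of the increments. Let $\widehat\theta_k=(\widehat H_k,\widehat\sigma_k)$ be a measurable minimizer over $\Theta$ of $\max_{l\in\{k,2k\}}|M_l-\mu_l(\theta)|$.
\item Let $k(h)$ be the smallest power of $2$ not less than $k_0k_*(h)$, where $k_0$ is a large integer depending on $\Theta$. Compute the pilot $\widetilde H=\widehat H_{k(1)}$, and set $\widehat H^*=\widehat H_{k(\widetilde H)}$.
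\end{enumerate}

\begin{remark}
In the notation of \citet{CK}, $M_k$ is the sample expectile with $p=1/2$ and $\beta=1$ for the filter $(1,-2,1)$. The changes are the clipping, the exact centering $\mu_k$, and the choice of the dilation according to the contamination.
\end{remark}

\begin{theorem}\label{thm-upper}
Assume that $H_+<3/4$ or $m\geq\log^3n$. There are $k_0,n_0,C$, depending only on $\Theta$, such that for $n\geq n_0$ and all $\theta\in\Theta$,
$$
\mathcal R(\widehat H^*,\theta)\leq C\,r(H).
$$
\end{theorem}

\begin{proof}
All dilations used are at most $4k_0\sqrt n$, hence at most $n/4$ for $n\geq n_0$.

\emph{Step 1: clipping.} Put $\widetilde L=L+\widetilde Y-Y$, so that $\widetilde Y=X+\widetilde L-\{X+L\}$. Let $o_j=(|\Delta X(j)|+1-T)_+$. If $J_j=0$, then $|\Delta\widetilde L(j)|\leq o_j$. Otherwise $|\Delta\widetilde L(j)|\leq T+|\Delta X(j)|+1\leq2T+o_j$. Hence the $i$th term of $M_k$ differs from $F(X_{S_i}+L(i))$ by at most
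$$
\sum_{i-k<j\leq i+k}\big(o_j+(2T+2)\I_{J_j\neq0}\big).
$$
The average of these errors is at most $Ckn^{-1}(mT+\sum_jo_j)$. Since $\|o_j\|_2\leq C\exp(-(T-1)^2/(4\sigma_+^2))\leq C\eps$, this bound has $L^2$ norm at most $Ck\eps\sqrt\ell$. By Proposition~\ref{prop-max}, replacing $F(X_{S_i}+L(i))$ by $\overline F(X_{S_i})$ in the average costs a further $C\sqrt\eps$.

\emph{Step 2: the average of $\overline F$.} The function $\overline F(x)$ depends only on $D=x_1-2x_2+x_3$ and $u=x_2-x_1$. It is even in $(D,u)$, because $\fl{-x}=-\fl x-1$ off the integers. It is $1$-periodic in $u$, because adding $(0,1,2)$ to $x$ does not change $F$. Averaging over $u$, we obtain
$$
\overline F=|D|+R_0(D)+R_1(D,u),
$$
where $R_0,R_1$ are bounded and even, and $R_1$ has mean zero in $u$. Let $(D_i,u_i)$ correspond to $X_{S_i}$. By self-similarity and Taylor's formula, the correlation of $D_i$ and $D_j$ is $O((1+|i-j|/k)^{2H-4})$. Likewise, the canonical correlations of $(D_i,u_i)$ and $(D_j,u_j)$ are $O((1+|i-j|/k)^{2H-2})$.

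By [F3], the average of $|D_i|+R_0(D_i)$ has variance at most $Ck^{2H+1}/n$. If $H_+<3/4$, or if $H\leq1/2$, then [F3] also bounds the variance of the average of $R_1(D_i,u_i)$ by $Ck/n$.

For $H>1/2$ there is another bound. Apply [F1] to $v=ck^{H-1}\I_{(i-k,i+k]}$, which is allowed by \eqref{ramp}. The variable $\zeta$ moves $u_i$ by $ck^H\zeta$. It leaves $D_i$ unchanged, and also $(D_j,u_j)$ when $|i-j|\geq2k$. For such $i,j$, [F2] gives $|\Esp R_1(D_i,u_i)R_1(D_j,u_j)|\leq Ce^{-ck}$. So the average of $R_1$ has variance at most $C(k/n+e^{-ck})$.

Steps 1 and 2 provide a random variable $\Xi_k$, depending on $X$ but not on $L$, such that $|M_k-\mu_k(\theta)|\leq\Xi_k$ for all $L\in\mathcal L_m$ and
\begin{equation}\label{xi}
\|\Xi_k\|_2\leq C\Big(k^{H+1/2}n^{-1/2}+\sqrt\eps+k\eps\sqrt\ell+e^{-ck}\I_{H_+\geq3/4}\Big).
\end{equation}
If $k$ is at most a constant times $k_*(H)$, the first three terms are $O(\sqrt\eps)$. So is the last one when $k\geq k(1)$, $m\geq\log^3n$ and $k_0$ is large. Indeed, either $k\geq k_0m^{1/3}\geq k_0\log n$, so that $e^{-ck}\leq n^{-1/2}$, or $k\geq(\eps\ell)^{-1/2}$, so that $e^{-ck}\leq Ck^{-2}\leq C\eps\ell$.

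\emph{Step 3: inversion.} Let $e^\alpha=\sigma\sqrt{2(4-4^H)/\pi}$. Then $\mu_l(\theta)=e^\alpha l^H+\Esp_\theta(R_0+R_1)$. The last term is the mean of a bounded function of a Gaussian pair with covariance $\sigma^2l^{2H}\Sigma(H)$, where $\Sigma$ is smooth and nonsingular. Differentiating the density shows that its gradient in $\theta$ is $O(\log l)$. Hence, for $l\geq k_0$ and $k_0$ large,
$$
\log\mu_l(\theta)=\alpha+H\log l+\omega_l(\theta),\qquad\|\nabla\omega_l\|\leq Cl^{-H_-}\log l.
$$
For $\theta,\theta'\in\Theta$, put $d=|H'-H|+|\alpha'-\alpha+(H'-H)\log k|$. Then $\|\theta'-\theta\|\leq Cd\log k$, and therefore
$$
d\leq C\max_{l\in\{k,2k\}}|\log\mu_l(\theta')-\log\mu_l(\theta)|+Cdk^{-H_-}\log^2k.
$$
For large $k_0$ the last term is at most $d/2$. By definition of the estimator, $|\mu_l(\widehat\theta_k)-\mu_l(\theta)|\leq2(\Xi_k+\Xi_{2k})$ for $l\in\{k,2k\}$. Also $\mu_l(\theta)\geq ck^H$. We conclude that
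\begin{equation}\label{inv}
|\widehat H_k-H|\leq Ck^{-H}(\Xi_k+\Xi_{2k})
\end{equation}
when the right-hand side is small. Otherwise \eqref{inv} holds because $|\widehat H_k-H|\leq1$.

\emph{Step 4: choice of the dilation.} By \eqref{xi} and \eqref{inv}, $\|\widetilde H-H\|_2\leq C\sqrt\eps$. Hence
$$
P(|\widetilde H-H|>1/\ell)\leq C\eps\ell^2\leq C\eps^{(1+H_+)/2}\leq Cr(H).
$$
The function $\log k_*$ is Lipschitz with constant at most $\log(1/(\eps\ell))\leq\ell$. On the complementary event, $k(\widetilde H)$ thus belongs to a deterministic set of boundedly many powers of $2$, all at least $k(1)$ and within constant factors of $k_*(H)$. Summing \eqref{inv} over this set and using \eqref{xi} gives the bound $C\sqrt\eps\,k_*(H)^{-H}$.
\end{proof}

\begin{remark}
If $H_+\geq3/4$ and $m<\log^3n$, one can run the estimator with $m$ replaced by $\lceil\log^3n\rceil$. Its risk is then at most $C(\log n)^{3/(4H+2)}r(H)$. We have not removed this factor, which comes from the long memory of $R_1$.
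\end{remark}

\subsection{Lower bound}

The logarithm in \eqref{rate} comes from the next lemma. It says that a small shift of one increment is cheaper to hide when we may choose that increment within a long block.

\begin{lemma}\label{lem-wrap}
Let $N$ have spectrum $\tau^2|\lambda|^{1-2h}$, with $0<h\leq1/4$. Let $x\in\RR$, and let $I$ be an interval of $k$ integers, with $k$ large enough in terms of $h$. There are a copy $N'$ of $N$ and a random $j\in I$ such that $\Delta N'=\Delta N$ outside $j$ and
$$
P\big(\Delta N'(j)-\Delta N(j)\neq x\big)\leq\frac{C|x|}{\sqrt{\log k}}+\frac1{k^2},
$$
where $C$ depends only on $\tau$ and $h$.
\end{lemma}

\begin{proof}
Choose $s=\fl{k^h}$ points $j_1,\ldots,j_s$ of $I$ at mutual distances at least $k^{1/2}$. The Fourier coefficient of $|\lambda|^{2h-1}$ at lag $d$ is $O((1+|d|)^{-2h})$. So the matrix $(\int e^{\mathrm i(j_a-j_{a'})\lambda}|\lambda|^{2h-1})_{a,a'}$ has absolute row sums at most $C(1+sk^{-h})\leq C$. By [F1], we may write $\Delta N=W+\kappa\sum_a\zeta_a\I_{\{j_a\}}$, with $\kappa>0$ depending only on $\tau$ and $h$.

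Put $t=\sqrt{\log s}$. The standard normal law is a mixture in which the uniform law on $[-t,t)$ has weight $p=2t(2\pi s)^{-1/2}$. Generate the $\zeta_a$ from this mixture. With probability at least $1-e^{-ps}\geq1-k^{-2}$, one of them comes from the uniform component. Take the first such $a$, set $j=j_a$, and replace $\zeta_a$ by $\zeta_a+x/\kappa$, reduced modulo $2t$ to $[-t,t)$. If there is no such $a$, set $j=j_1$ and change nothing. This operation preserves the law of $N$. The reduction modulo $2t$ has an effect with probability at most $|x|/(2\kappa t)$.
\end{proof}

\begin{theorem}\label{thm-lower}
Let $\theta_0=(H_0,\sigma_0)$ be an interior point of $\Theta$. There is $c>0$, depending only on $\theta_0$ and $\Theta$, such that the following holds for all $1\leq m\leq n$. There are $\theta_1=(H_1,\sigma_1)\in\Theta$ with $H_1\geq H_0+c\,r(H_0)$, and contaminations by at most $m$ outliers under $\theta_0$ and $\theta_1$, for which the two laws of $Y$ are within $1/2$ in total variation. Consequently, every estimator satisfies
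$$
\max_{j=0,1}\mathcal R(\widehat H,\theta_j)\geq\frac c4\,r(H_0).
$$
\end{theorem}

\begin{proof}
The last claim follows from the first, since the two risks add up to at least $(H_1-H_0)/2$. Write $H=H_0$. Constants may now depend on $\theta_0$. For a scale $k\geq1$ to be chosen and a small constant $\gamma>0$, set
$$
\delta=\gamma\sqrt\eps\,k^{-H},\qquad\theta_1=(H+\delta,\sigma_0k^{-\delta}).
$$
We have $\delta\leq\gamma$ and $\delta\log k\leq\gamma/H$. So for small $\gamma$ we get $\theta_1\in\Theta$ and $2\delta\leq1-H$. The constants below do not depend on $\gamma$. We make one construction for each of the two scales in the definition of $k_*(H)$.

\emph{Step 1: a common decomposition.} Let $g_j=g_{\theta_j}$ and $\Lambda(x)=1+|\log|x||$. By \eqref{spec},
\begin{equation}\label{ratio}
\log(g_1/g_0)(\lambda)=-2\delta\log|k\lambda|+O(\delta),\qquad g_1\geq cg_0.
\end{equation}
Put $h=\min(H,1/4)$. Fix $\tau>0$, independent of $k$ and $\delta$, such that
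$$
g_\star:=\tau^2|1-e^{\mathrm i\lambda}|^2+\tau^2|\lambda|^{1-2h}\leq\tfrac12\min(g_0,g_1).
$$
Let $\widetilde g$ be an even function that equals $g_0$ or $g_1$ at each frequency. Construct processes $V,V'$ whose increments are obtained by filtering the same white noise with the transfer functions $\sqrt{g_0-g_\star}$ and $\sqrt{\widetilde g-g_\star}$. The spectrum $g_B$ of $B=V'-V$ is the squared difference of these functions. It vanishes where $\widetilde g=g_0$, and by \eqref{ratio}
\begin{equation}\label{gB}
g_B\leq2\max(g_0,g_1)\log^2(g_1/g_0)\leq C\delta^2|\lambda|^{1-2H}\Lambda(k\lambda)^2\max(1,|k\lambda|^{H-1}).
\end{equation}
Let $N,N'$ have spectrum $\tau^2|\lambda|^{1-2h}$, each being independent of $(V,V')$. Let $\xi_0$ be standard normal and independent of all these processes. On $\{1,\ldots,n\}$, put
$$
A=V+N-\tau\xi_0,\qquad A'=V'+N'-\tau\xi_0.
$$
In Corollary~\ref{cor-hide}, $A+\tau\xi$ is then a sample of the fBm with parameter $\theta_0$, and $A'+\tau\xi'$ is a sample of a process with spectrum $\widetilde g$.

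\emph{Step 2: the first term of the rate.} Take $k=m^{1/(2H+1)}$ and $N'=N$. Let $\widetilde g=g_0$ on $|\lambda|\leq\pi/k$, and $\widetilde g=g_1$ elsewhere. By \eqref{gB}, for every $i$,
\begin{equation}\label{high}
\Esp B(i)^2\leq C\int\lambda^{-2}g_B\leq C\delta^2k^{2H}=C\gamma^2\eps.
\end{equation}
Apply Corollary~\ref{cor-hide} with $b=B$ and $w=0$. It gives contaminations under $g_0$ and $\widetilde g$ for which the laws of $Y$ are within $C\gamma^2$ in total variation.

We now compare $\widetilde g$ with $g_1$. Let $\widetilde\Sigma,\Sigma_1$ be the corresponding covariance matrices of the first $n$ increments, and let $x_1,\ldots,x_n$ be the eigenvalues of $\Sigma_1^{-1/2}\widetilde\Sigma\Sigma_1^{-1/2}-I_n$. Let $\varphi_1,\ldots,\varphi_n$ be an orthonormal basis in $L^2(g_1)$ of the span of $e^{\mathrm i\lambda},\ldots,e^{\mathrm in\lambda}$, and put $\rho=\widetilde g/g_1-1$. The $x_a$ are the eigenvalues of the matrix $(\int\rho\varphi_a\overline{\varphi_{a'}}g_1)$. By Bessel's inequality,
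$$
\sum_ax_a^2\leq\int\rho^2g_1\sum_a|\varphi_a|^2.
$$
The sum $\sum_a|\varphi_a(\lambda)|^2$ is the maximum of $|\varphi(\lambda)|^2$ over unit vectors $\varphi$ of the span. Each such $\varphi$ is reproduced by convolution with $\sum_{j=1}^ne^{\mathrm ij\lambda}$. The Cauchy--Schwarz inequality therefore gives, with $\beta=2H_1-1$,
$$
\sum_a|\varphi_a(\lambda)|^2\leq C\int_{-\pi}^\pi\Big|\sum_{j=1}^ne^{\mathrm ij(\lambda-\nu)}\Big|^2|\nu|^{\beta}\,d\nu\leq Cn(|\lambda|+1/n)^{\beta}.
$$
For the last inequality, bound the squared sum by $C\min(n,d^{-1})^2$, where $d$ is the distance from $\lambda$ to $\nu$ on the circle. If $\beta\geq0$, use $|\nu|^\beta\leq|\lambda|^\beta+d^\beta$. If $\beta<0$, split the integral at $|\nu|=(|\lambda|+1/n)/2$.

Since $\beta\leq H$ and $k\leq n$, it follows that $g_1\sum_a|\varphi_a|^2\leq Cn|k\lambda|^{-H}$ on $|\lambda|\leq\pi/k$. On this set $|\rho|\leq C\delta\Lambda(k\lambda)$ by \eqref{ratio}, and elsewhere $\rho=0$. Hence
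$$
\sum_ax_a^2\leq C\delta^2n/k=C\gamma^2.
$$
For small $\gamma$, the Kullback--Leibler divergence $\frac12\sum_a(x_a-\log(1+x_a))$ is at most $C\gamma^2$. By Pinsker's inequality, the two Gaussian samples are within $C\gamma$ in total variation.

Under $\theta_1$, draw the outliers given the sample from the same conditional law as under $\widetilde g$. This does not increase total variation. The laws of $Y$ under $\theta_0$ and $\theta_1$ are then within $C\gamma\leq1/2$, and $\delta=\gamma n^{-1/2}m^{1/(4H+2)}$.

\emph{Step 3: the second term of the rate.} Suppose first that $\eps\leq\eps_0$, a small constant. Take $k=\lceil(\eps\ell)^{-1/2}\rceil$, so that $\log k\geq\ell/4$, and take $\widetilde g=g_1$. By \eqref{gB}, for $|i-j|\leq k$,
\begin{equation}\label{vario}
\Esp(B(i)-B(j))^2\leq C\int\min(k,|\lambda|^{-1})^2g_B\leq C\delta^2k^{2H}=C\gamma^2\eps.
\end{equation}
Cover $\{1,\ldots,n\}$ by the blocks $I_l=((l-1)k,lk]$, $1\leq l\leq\lceil n/k\rceil$, and put $z_l=B(lk)-B((l-1)k)$. Condition on $(V,V')$. Starting from $N$, apply Lemma~\ref{lem-wrap} successively to each block $I_l$, with $x=-z_l$. Each application defines a Markov kernel that preserves the law of $N$. So the final process $N'$ has this law and is independent of $(V,V')$.

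Let $j_l\in I_l$ be the selected indices. Then $A'=A+b+w$, where
$$
b=B-\sum_lz_l\I_{[j_l,\infty)},\qquad w=N'-N+\sum_lz_l\I_{[j_l,\infty)}.
$$
For $i\in I_l$, the value $b(i)$ is either $B(i)-B((l-1)k)$ or $B(i)-B(lk)$. By \eqref{vario}, $\Esp\|b\|^2\leq C\gamma^2m$. By Lemma~\ref{lem-wrap} and \eqref{vario}, the number $K$ of nonzero increments of $w$ satisfies
$$
\Esp K\leq\frac{Cn}k\Big(\frac{\gamma\sqrt\eps}{\sqrt\ell}+\frac1{k^2}\Big)\leq Cm\big(\gamma+\sqrt{\eps\ell^3}\big).
$$
For small $\gamma$ and $\eps_0$, Corollary~\ref{cor-hide} gives a total variation distance of at most $1/2$. Here $\delta\geq\frac\gamma2\,\eps^{(1+H)/2}\ell^{H/2}$.

Finally, suppose that $\eps>\eps_0$. If $\eps_0n\geq1$, the same construction with only $\fl{\eps_0n}$ outliers gives $\delta\geq c$. If $\eps_0n<1$, Step~2 gives $\delta\geq c$. This suffices because $r\leq1$.
\end{proof}

Since $r$ is nonincreasing, Theorems~\ref{thm-upper} and~\ref{thm-lower} give the following consequences directly.

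\begin{corollary}
$(i)$ If $n\geq n_0$, and if $H_+<3/4$ or $m\geq\log^3n$, then
$$
c\leq\inf_{\widehat H}\sup_{\theta\in\Theta}\frac{\mathcal R(\widehat H,\theta)}{r(H)}\leq C.
$$
$(ii)$ For every $\Theta$ and every sequence of estimators, $\sqrt n\sup_{\theta\in\Theta}\mathcal R(\widehat H,\theta)\to\infty$ as soon as $m\to\infty$.\\
$(iii)$ For every $\Theta$ and all estimators, which may depend on $\eps$, the risk with $m=\fl{\eps n}$ satisfies
$$
\lim_{\eps\to0}\ \frac1\eps\,\liminf_{n\to\infty}\,\sup_{\theta\in\Theta}\mathcal R(\widehat H,\theta)=\infty.
$$
\end{corollary}

\subsection{A short comparison with other contamination models}

We first check that the loss is caused by the interaction of the two perturbations. Part $(i)$ below is the usual robustness of the median estimator of \citet{C08}. Part $(ii)$ covers outliers independent of the path, and also arbitrary integer outliers added after rounding.

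\begin{proposition}\label{prop-compare}
$(i)$ Suppose that $X+L$ is observed without rounding, with $m\leq n/20$. Let $\mathrm{med}_k$ be the sample median of its absolute second differences at dilation $k$. Then $\log_2(\mathrm{med}_2/\mathrm{med}_1)-H=O_P(n^{-1/2}+\eps)$, uniformly over $\theta\in\Theta$ and over all contaminations.\\
$(ii)$ In model \eqref{model}, suppose that $H_+<3/4$ and that the vector of fractional parts of the $J_i$ is independent of $X$. Then $\Esp|\widehat H_{k_0}-H|\leq C(n^{-1/2}+\eps\sqrt\ell)$ for $n\geq n_0$.
\end{proposition}

\begin{proof}
$(i)$ For $k=1,2$, divide the second differences by $\sigma k^H\sqrt{4-4^H}$. Without outliers, the empirical distribution function of their absolute values is unbiased for that of $|\mathcal N(0,1)|$. By [F3], its variance at each point is at most $C/n$. The outliers change at most $4m$ terms, so for $n\geq20$ they move this function by at most $5\eps\leq1/4$. The limiting density is positive. By Chebyshev's inequality, both normalized medians are within $O_P(n^{-1/2})+O(\eps)$ of the same constant, and they are bounded away from zero with probability tending to one.

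$(ii)$ Condition on the fractional parts. By periodicity, $L$ may be treated as deterministic in $G_i=G(X_{S_i}+L(i))$. Let $k\in\{k_0,2k_0\}$ and $d=j-i-2k\geq1$. Apply [F1] to $v=cd^{H-1}\I_{(i+k,j-k]}$. The variable $\zeta$ leaves $X_{S_i}$ unchanged and shifts $X_{S_j}$ by $cd^H\zeta$. By [F2], $|\Esp G_iG_j|\leq C\exp(-cd^{2H})$, so $\|\sum_iG_i\|_2\leq C\sqrt n$. This replaces Proposition~\ref{prop-max} in the proof of Theorem~\ref{thm-upper}. The term $\sqrt\eps$ in the bound on $\|M_k-\mu_k(\theta)\|_2$ becomes $n^{-1/2}$, and Step~3 of that proof concludes.
\end{proof}

On the other hand, the failure of the rate $n^{-1/2}$ does not require large outliers or a free choice of their positions. It persists even when the outliers are disclosed.

\begin{proposition}
Let $\mathcal T$ be a uniformly random subset of $\{1,\ldots,n\}$ of size $m$, independent of $X$. Require that $J_i=0$ outside $\mathcal T$ and that $J_i\in\{0,\pm1/2\}$ on $\mathcal T$, the values being allowed to depend on $X$. Suppose that $(Y,\mathcal T,J)$ is observed. Then Theorem~\ref{thm-lower} holds for these observations, with $r(H_0)$ replaced by
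$$
n^{-1/2}\,(m')^{1/(4H_0+2)},\qquad m'=\max\{1,\,m/\log^2(em)\}.
$$
\end{proposition}

\begin{proof}
Use the processes of Step~2 in the proof of Theorem~\ref{thm-lower}, with $m'$ in place of $m$. Divide $\{1,\ldots,n\}$ into an initial interval, possibly empty, and $m$ intervals starting at the points of $\mathcal T$. Each contains at least $d$ points outside $\mathcal T$ with probability at most $e^{-dm/n}$. So with probability at least $0.9$, all lengths are at most $Cn\log(em)/m$.

Condition on such a $\mathcal T$. By \eqref{high}, the restriction $B_I$ of $B$ to any of these intervals satisfies $\Esp\|B_I\|^2\leq C\gamma^2/\log(em)$. For a centered Gaussian vector $U$, diagonalization and Jensen's inequality give $\Esp\exp(\|U\|^2/(4\Esp\|U\|^2))\leq\sqrt2$. Hence, for small $\gamma$, all the $\|B_I\|$ are at most $\min(\eta,\tau/10)$ with probability at least $0.9$.

On this event, use a maximal coupling of the two Gaussian vectors on the initial interval. It fails with probability at most $\|B_I\|/\tau\leq0.1$. On each other interval, apply Theorem~\ref{thm-coupling} and let $L=L'\in\{0,1/2\}$ be a shift for which the integer parts agree. Off the event, take $L=L'=0$. The triples $(Y,\mathcal T,J)$ under $g_0$ and $\widetilde g$ then coincide with probability at least $0.7$. Passing from $\widetilde g$ to $g_1$ costs at most $C\gamma$, as before.
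\end{proof}

\footnotesize
\begin{thebibliography}{22}

\bibitem[Achard and Coeurjolly(2010)]{AC}
S.~Achard and J.-F. Coeurjolly. Discrete variations of the fractional Brownian motion in the presence of outliers and an additive noise. \emph{Statistics Surveys}, 4:117--147, 2010.

\bibitem[Arcones(1994)]{A}
M.~A. Arcones. Limit theorems for nonlinear functionals of a stationary Gaussian sequence of vectors. \emph{Ann. Probab.}, 22:2242--2274, 1994.

\bibitem[Azar et~al.(1999)]{ABKU}
Y.~Azar, A.~Z. Broder, A.~R. Karlin, and E.~Upfal. Balanced allocations. \emph{SIAM J. Comput.}, 29:180--200, 1999.

\bibitem[Beran(1994)]{B}
J.~Beran. \emph{Statistics for Long-Memory Processes}. Chapman and Hall, 1994.

\bibitem[Chen et~al.(2018)]{CGR}
M.~Chen, C.~Gao, and Z.~Ren. Robust covariance and scatter matrix estimation under Huber's contamination model. \emph{Ann. Statist.}, 46:1932--1960, 2018.

\bibitem[Coeurjolly(2001)]{C01}
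J.-F. Coeurjolly. Estimating the parameters of a fractional Brownian motion by discrete variations of its sample paths. \emph{Stat. Inference Stoch. Process.}, 4:199--227, 2001.

\bibitem[Coeurjolly(2008)]{C08}
J.-F. Coeurjolly. Hurst exponent estimation of locally self-similar Gaussian processes using sample quantiles. \emph{Ann. Statist.}, 36:1404--1434, 2008.

\bibitem[Coeurjolly and Kortas(2011)]{CK}
J.-F. Coeurjolly and H.~Kortas. Expectiles for subordinated Gaussian processes with applications. arXiv:1107.0540, 2011.

\bibitem[Delattre and Jacod(1997)]{DJ}
S.~Delattre and J.~Jacod. A central limit theorem for normalized functions of the increments of a diffusion process, in the presence of round-off errors. \emph{Bernoulli}, 3:1--28, 1997.

\bibitem[Diakonikolas and Kane(2023)]{DK}
I.~Diakonikolas and D.~M. Kane. \emph{Algorithmic High-Dimensional Robust Statistics}. Cambridge University Press, 2023.

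\bibitem[Gloter and Hoffmann(2007)]{GH}
A.~Gloter and M.~Hoffmann. Estimation of the Hurst parameter from discrete noisy data. \emph{Ann. Statist.}, 35:1947--1974, 2007.

\bibitem[Istas and Lang(1997)]{IL}
J.~Istas and G.~Lang. Quadratic variations and estimation of the local H\"older index of a Gaussian process. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, 33:407--436, 1997.

\bibitem[Kent and Wood(1997)]{KW}
J.~T. Kent and A.~T.~A. Wood. Estimating the fractal dimension of a locally self-similar Gaussian process by using increments. \emph{J. Roy. Statist. Soc. Ser. B}, 59:679--699, 1997.

\bibitem[Kouamo et~al.(2010)]{KLM}
O.~Kouamo, C.~L\'evy-Leduc, and E.~Moulines. Central limit theorem for the robust log-regression wavelet estimation of the memory parameter in the Gaussian semi-parametric context. arXiv:1011.4370, 2010.

\bibitem[Lakmini and Vidakovic(2026)]{LV}
V.~Lakmini and B.~Vidakovic. LEAF: calibrated and robust wavelet estimation of the Hurst exponent. arXiv:2611.28538, 2026.

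\bibitem[La~Spada and Lillo(2011)]{LL}
G.~La~Spada and F.~Lillo. The effect of round-off error on long memory processes. arXiv:1107.4476, 2011.

\bibitem[Mandelbrot and Van~Ness(1968)]{MVN}
B.~B. Mandelbrot and J.~W. Van~Ness. Fractional Brownian motions, fractional noises and applications. \emph{SIAM Review}, 10:422--437, 1968.

\bibitem[Rosenbaum(2009)]{R}
M.~Rosenbaum. Integrated volatility and round-off error. \emph{Bernoulli}, 15:687--720, 2009.

\bibitem[Strassen(1965)]{St}
V.~Strassen. The existence of probability measures with given marginals. \emph{Ann. Math. Statist.}, 36:423--439, 1965.

\bibitem[Szymanski(2022)]{Sz}
G.~Szymanski. Optimal estimation of the rough Hurst parameter in additive noise. arXiv:2205.13035, 2022.

\bibitem[van~der Vaart and Wellner(1996)]{VW}
A.~W. van~der Vaart and J.~A. Wellner. \emph{Weak Convergence and Empirical Processes}. Springer, 1996.

\end{thebibliography}

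\end{document}
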